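\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{The Importance of Being Almost in a Band:\\ Minimax Excess Area of Distribution-Free Prediction Bands for Bounded Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Conformal Prediction guarantees the coverage of a functional prediction band, but not that its area is close to the smallest possible. We determine how close it can be when the $n$ i.i.d.\ curves take values in $[0,1]$ and nothing else is assumed. The band must contain a new curve on all but a fraction $\eta$ of the domain, with probability at least $1-\alpha$. For $\alpha\le1/4$, $\eta\le1/8$ and $n\ge2/\alpha$, we prove that the minimax excess of its expected area over the best band meeting the same requirement is
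\[
\min\{1,(n\alpha\eta)^{-1/3}\}
\]
up to absolute constants. Uniform efficiency is therefore impossible for simultaneous bands, and at a fixed level it becomes possible exactly when $n\eta\to\infty$. The rate involves no smoothness, no dimension and no logarithm. It is attained by a randomized split conformal predictor whose coverage is exact under every law; this predictor does not run in polynomial time. The same rate holds when $\eta\le1/64$ bounds the $L^1$ distance from the curve to the band, and the upper bound extends to unions of a fixed number of bands.

\medskip
\noindent{\it Keywords:} Conformal Prediction; Efficiency; Functional data; Minimax rate; Prediction band

\section{Introduction}

A forecast of a curve, of an image or of a physical field is usually reported together with a band. The band should cover the future observation with a stated probability, and it should be narrow. In Functional Data Analysis \citep{ramsay} one would like both properties without a model for the data, since such models are hard to check.

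Throughout, $\T$ is a compact subset of $\mathbb{R}^d$ of positive volume and $\mu$ is Lebesgue measure on $\T$, normalized to have mass one. The curves $Y_1,\dots,Y_{n+1}\sim P$ are i.i.d.\ random elements of $L^1(\mu)$, and the first $n$ are observed. We write $\mathcal{P}$ for the set of all laws of curves with values in $[0,1]$.

Coverage is provided by Conformal Prediction \citep{vovk}. \citet{lei15} applied it to projections of the curves. \citet{dfv,dfv2} removed the projection by using a modulated supremum metric. They measured efficiency by the area of the band, regarded the minimization of its expectation as unfeasible for general $P$, and compared their proposal with the band of constant width instead. This leaves open whether a method that uses neither a model nor dimension reduction can compete with the \emph{best} band.

Results on the size of prediction sets fall broadly into three groups. The first estimates a density \citep{lei13,ohn}, which curves in general do not have. The second minimizes size over a class of controlled complexity, typically of finite Vapnik--Chervonenkis dimension \citep{scott,gao}. For bands this dimension is infinite, and after discretization it grows with the grid. The third gives approximation algorithms for the smallest envelope of a sample and for related problems on graphs \citep{tatti,gollapudi}. None of these gives a vanishing excess area uniformly over $\mathcal{P}$.

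We study the question on a scale of coverage requirements, in which the curve may leave the band on a fraction $\eta\ge0$ of the domain. Simultaneous coverage is the case $\eta=0$. Positive tolerances are used for forecast paths \citep{wolf}, multivariate intervals \citep{korpela} and neural operators \citep{ma,stent}. To our knowledge, the minimax excess area under this requirement was not known. Our contributions are the following.
\begin{enumerate}
\item In Section~\ref{sec:almost} we state the problem and give an example in which no simultaneous band can be efficient.
\item In Section~\ref{sec:main} we show that the minimax excess area over $\mathcal{P}$ is of order $\min\{1,(n\alpha\eta)^{-1/3}\}$, for $\alpha\le1/4$, $\eta\le1/8$ and $n\ge2/\alpha$ (Theorems~\ref{th:upper} and~\ref{th:lower}). The procedure and the benchmark are held to the same $\alpha$ and the same $\eta$.
\item In Sections~\ref{sec:track}--\ref{sec:cal} we construct an exact, randomized conformal predictor that attains this rate. It is not computationally efficient.
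\item In Section~\ref{sec:var} we obtain the same rate for a tolerance $\eta\le1/64$ on the $L^1$ distance to the band. We also extend the upper bound to sets made of a fixed number of bands, a shape that \citet{dfv} proposed for future study.
\end{enumerate}
Section~\ref{sec:concl} concludes. All proofs are in the Supplementary material.

\section{The Importance of Being Almost in a Band}\label{sec:almost}

A \emph{band} $B$ assigns to each $t\in\T$ a closed interval $B(t)$, possibly empty or unbounded, with measurable endpoints. Its area, and the fraction of the domain on which it misses a curve $y$, are
\[
\Q(B):=\int|B(t)|\,d\mu(t),\qquad e(y,B):=\mu\{t:y(t)\notin B(t)\}.
\]
Fix $\alpha\in(0,1)$ and $\eta\in[0,1)$. We say that $B$ \emph{covers} $y$ if $e(y,B)\le\eta$. A \emph{procedure} is a band $\widehat B$ that depends measurably on $Y_1,\dots,Y_n$ and on an independent random seed. It is \emph{valid} for $P$ if
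\[
\PP\big(e(Y_{n+1},\widehat B)\le\eta\big)\ge1-\alpha,
\]
and \emph{exact} if equality holds.

Knowledge of $P$ gives two natural benchmarks. Let $\Q^\circ(P)$ be the infimum of $\Q(B)$ over the fixed bands that cover $Y\sim P$ with probability at least $1-\alpha$. Let $\Q^*(P)$ be the infimum of $\E\,\Q(B)$ over the random bands, independent of $Y$, with the same property. Then $\Q^*(P)\le\Q^\circ(P)$, and no valid procedure has expected area below $\Q^*(P)$. We prove upper bounds against $\Q^*$ and lower bounds against $\Q^\circ$, so the choice between them does not affect the rate.

To see the difficulty at $\eta=0$, cut $\T$ into many more blocks than there are observations, and secretly mark one half of each block. A typical curve is zero except for a bump on the marked half of a random block. A band built with knowledge of $P$ needs positive width only on the marked halves. The sample says nothing about most blocks, so a valid procedure must pay for both halves. Appendix A.4 turns this into a constant lower bound, in the spirit of the impossibility theorem of \citet{gao} for arbitrary subsets of the line.

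A positive tolerance makes narrow bumps harmless. It does not make the problem finite-dimensional: the best band must still decide where to spend the tolerance and which curves to give up.

\section{Conformal Prediction Bands of Nearly Minimal Area}

\subsection{The Minimax Rate}\label{sec:main}

Let $\varepsilon_n:=\min\{1,(n\alpha\eta)^{-1/3}\}$, with $\varepsilon_n=1$ if $\eta=0$. The letters $c$ and $C$, with or without numerical subscripts, denote positive absolute constants.

\begin{theorem}\label{th:upper}
Let $\alpha\in(0,1)$, $\eta\in[0,1)$ and $n\ge2/\alpha$. There is a randomized procedure $\widehat B$ that is exact for every law on $L^1(\mu)$ and satisfies
\[
\E\,\Q(\widehat B)\le\Q^*(P)+C\varepsilon_n\qquad\text{for every }P\in\mathcal{P}.
\]
\end{theorem}

\begin{theorem}\label{th:lower}
Let $\alpha\in(0,1/4]$, $\eta\in[0,1/8]$ and $n\ge1$. For every procedure $\widehat B$ that is valid for all laws in $\mathcal{P}$, there is a finitely supported $P\in\mathcal{P}$ with
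\[
\E\,\Q(\widehat B)\ge\Q^\circ(P)+c\,\varepsilon_n .
\]
\end{theorem}

The proofs are given in Appendices A.3 and A.4. For fixed $\alpha\le1/4$ and tolerances $\eta_n\le1/8$, the excess area can thus be made to vanish uniformly over $\mathcal{P}$ if and only if $n\eta_n\to\infty$.

The exponent has a simple interpretation. If an extra area $s$ is allowed, about $1/(\eta s^2)$ well-chosen curves are needed to find a substitute for an unknown band. These curves are worth covering as soon as their total probability is about $\alpha s$. They are seen only if $n\alpha s$ exceeds $1/(\eta s^2)$.

\begin{remark}
Simultaneous coverage implies coverage with any tolerance. Hence, for $P\in\mathcal{P}$, the expected area in Theorem~\ref{th:upper} exceeds that of any modulated band of \citet{dfv} by at most $C\varepsilon_n$, whatever its point predictor and modulation function.
\end{remark}

\begin{remark}
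The proof of Theorem~\ref{th:upper} uses only that $\T$ has a finite partition into sets of measure at most $1/(60n)$. It therefore also applies to the uniform measure on any grid with at least $60n$ points.
\end{remark}

\subsection{Learning a Band from Few Curves}\label{sec:track}

Let $m=\lfloor n/2\rfloor$ and $l=n-m$. The training indices are $\I_1=\{1,\dots,m\}$ and the calibration indices are $\I_2=\{m+1,\dots,n\}$. The \emph{strip} is the band equal to $[0,1]$ at every $t$. The training set is used to build a random \emph{preliminary band} contained in the strip.

If $m\alpha\eta<8$, or if some training curve is not $[0,1]$-valued, the preliminary band is the strip itself. Otherwise let $J\ge1$ be the largest integer such that
\begin{equation}\label{eq:J}
8^J\le m\alpha\eta,
\end{equation}
and put $\delta=2^{-J}$. Let $\mathcal{G}$ be the grid of $L=2^{J+1}$ equally spaced points from $0$ to $1$. Its spacing is at most $\delta$.

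We start with a single endpoint of a single interval, which we allow to be random. The ordinary entropy would give the next lemma with a range of $\log L$. An entropy weighted across dyadic scales gives a bounded range.

\begin{lemma}\label{lem:entropy}
There is a continuous, strongly convex function $\psi$ from the laws on $\mathcal{G}$ to $[-6,0]$ with the following property. For each $s>0$ there is a continuous map $p\mapsto p^s$ on these laws such that $p^s$ stochastically dominates $p$, the mean of $p^s$ exceeds that of $p$ by at most $5s$, and
\begin{equation}\label{eq:entropy}
p^s([0,x))\le q([0,x))+\frac1s\Big\{\psi(p)+\psi(q)-2\psi\Big(\frac{p+q}{2}\Big)\Big\}
\end{equation}
for all laws $p,q$ on $\mathcal{G}$ and all $x\in[0,1]$.
\end{lemma}

A \emph{soft band} $F$ assigns measurably to each $t$ two laws $F_t^+,F_t^-$ on $\mathcal{G}$. If $U_t^\pm\sim F_t^\pm$, we think of $U_t^+$ as the upper endpoint and of $1-U_t^-$ as the lower one, and we require that $U_t^+$ stochastically dominate $1-U_t^-$. For $0\le y\le1$ put
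\begin{align*}
\Q(F)&:=\int(\E U_t^++\E U_t^--1)\,d\mu(t),\\
e(y,F)&:=\int\big\{F_t^+([0,y(t)))+F_t^-([0,1-y(t)))\big\}\,d\mu(t),\\
\Psi(F)&:=\int\{\psi(F_t^+)+\psi(F_t^-)\}\,d\mu(t)\ \in[-12,0].
\end{align*}
The first two are affine in $F$, and they agree with the earlier definitions when the endpoints are not random. Applying $p\mapsto p^s$ to both laws at every $t$ gives a wider soft band $F^s$, with $\Q(F^s)\le\Q(F)+10s$.

A \emph{tracker} has a budget $A>0$, a level $j\in\{1,\dots,J\}$ and a list of stored curves, initially empty. Its \emph{state} is the soft band
\begin{equation}\label{eq:state}
F=\arg\min\big\{\Psi(G):\ \Q(G)\le A,\ \ e(y,G)\le\eta\text{ for every stored }y\big\}.
\end{equation}
With $s=2^{-j}/12$, the tracker \emph{accepts} a $[0,1]$-valued curve $y$ if $e(y,F^s)\le(1+s)\eta$, and otherwise \emph{rejects} it. It may be told to store a curve that it has just rejected. It ignores the instruction if the constraints in \eqref{eq:state} would become infeasible.

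\begin{lemma}\label{lem:track}
Consider a tracker with budget $A$ and level $j$.
\begin{enumerate}
\item[(i)] It stores at most $k_j:=1728\cdot4^j/\eta$ curves.
\item[(ii)] From any of its states one can draw a random band, contained in the strip, that has expected area at most $A+2^{-j}$ and covers each accepted curve with probability at least $1-\alpha\delta$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix A.1. Counting mistakes by the growth of an entropy is a classical device of online learning and boosting \citep{littlestone,warmuth}. The slack $s\eta$ plays the role of the margin of \citet{schapire}.

\subsection{Improving Efficiency: the Choice of the Curves to Store}\label{sec:plans}

A tracker would imitate the best band if it were told which rejected curves that band covers. Since this is unknown, we try all possible answers. To keep the statistical cost of the search small, we arrange trackers in a chain from coarse to fine. A fine tracker is consulted only about curves that all the coarser ones accept, and it is allowed few rejections.

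A \emph{plan} $\pi$ consists of a price $\Lambda\in\{\delta/\alpha,2\delta/\alpha,\dots,1/\alpha\}$, a budget $A\in\{\delta,2\delta,\dots,1\}$, a depth $j\in\{1,\dots,J\}$, and sets of integers
\[
w_i\subseteq[1,z_i],\qquad |w_i|\le k_i,\qquad\text{where } z_i:=2^{1-i}m/\Lambda\qquad(i=1,\dots,j).
\]
The plan runs trackers of levels $1,\dots,j$, all with budget $A$. For $h=1,\dots,m$, the curve $Y_h$ is shown to them in this order until one rejects it or all have accepted it. When tracker $i$ makes its $r$th rejection, it is told to store the curve if and only if $r\in w_i$.

Let $N_i$ be the total number of rejections made by tracker $i$. The plan is \emph{admissible} if $N_i\le z_i$ for all $i\le j$. Its band is obtained by choosing $h$ uniformly in $\I_1$ and applying Lemma~\ref{lem:track}(ii) to the state of tracker $j$ just before time $h$. We attach to the plan the numbers
\[
a(\pi):=A+2^{-j},\qquad b(\pi):=\frac1m\sum_{i\le j}N_i+\frac{C_1\delta}{\Lambda},
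\]
where $C_1$ is the constant in the next lemma. The strip counts as one more admissible plan, with $a=1$ and $b=0$.

\begin{lemma}\label{lem:gen}
The constant $C_1$ can be chosen so that the following holds for every $P\in\mathcal{P}$ with probability at least $1-\delta$. For every admissible plan $\pi$, the conditional probability, given the training set, that its band does not cover a new curve is at most $b(\pi)$.
\end{lemma}

\begin{lemma}\label{lem:compare}
Let the training curves be $[0,1]$-valued. Let $B$ be any band, $N_B$ the number of training curves that it does not cover, and $\Lambda$ one of the prices. Then some admissible plan satisfies
\[
a(\pi)+\Lambda b(\pi)\le\Q(B)+\Lambda N_B/m+C_2\delta .
\]
\end{lemma}

The proofs are given in Appendix A.2. Indexing candidates by the times of their updates follows \citet{bendavid}, and the passage from a sequence of states to a single prediction follows \citet{cesa}. Counting only the rejected curves is related to the encoding of \citet{kleitman} and to the discarding bounds of \citet{campi}. The sum over levels is a form of chaining \citep{dudley}.

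Now choose a probability vector $\omega$ on the admissible plans that solves
\begin{equation}\label{eq:lp}
v:=\min_\omega\Big\{\sum_\pi\omega_\pi a(\pi):\ \sum_\pi\omega_\pi b(\pi)\le\alpha\Big\}.
\end{equation}
The strip makes this linear program feasible. The preliminary band is the band of a plan drawn from $\omega$.

\subsection{Conformal Calibration}\label{sec:cal}

Given the training set, draw independent copies $B_i$ of the preliminary band, one for each $i\in\I_2\cup\{n+1\}$. The nonconformity score $R_i$ is $0$ if $B_i$ covers $Y_i$, is $1$ if $B_i$ does not cover $Y_i$ but the strip does, and is $2$ otherwise. With $\tau$ independent and uniform on $[0,1]$, let
\[
V(r):=\frac{|\{i\in\I_2:R_i>r\}|+\tau\big(1+|\{i\in\I_2:R_i=r\}|\big)}{l+1},\qquad r=0,1,2.
\]
Then $V(0)\ge V(1)\ge V(2)$. The procedure of Theorem~\ref{th:upper} is
\[
\widehat B:=\begin{cases}
\text{the band equal to }\mathbb{R}\text{ everywhere}&\text{if }V(2)>\alpha,\\
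\text{the strip}&\text{if }V(1)>\alpha\ge V(2),\\
B_{n+1}&\text{if }V(0)>\alpha\ge V(1),\\
\text{the empty band}&\text{if }\alpha\ge V(0).
\end{cases}
\]

\begin{remark}
The empty band is needed only for exactness. Replacing it by $B_{n+1}$ gives a valid procedure with the same bound on the area.
\end{remark}

\section{Other Tolerances and Multiple Bands}\label{sec:var}

The fraction $e(y,B)$ ignores how far the curve strays from the band. This can reward jagged bands, both for the benchmark and for our procedure. One may instead bound the area by which the curve protrudes,
\[
e_1(y,B):=\int\operatorname{dist}\big(y(t),B(t)\big)\,d\mu(t),
\]
where the distance to the empty set is infinite. The rate does not change.

\begin{theorem}\label{th:l1}
Define coverage, validity and the benchmarks with $e_1$ in place of $e$. Then Theorem~\ref{th:upper} holds, and it does so for every Borel probability measure $\mu$ on $\T$, including all finite grids. For normalized Lebesgue measure, Theorem~\ref{th:lower} holds for $\eta\le1/64$.
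\end{theorem}

For functional mixtures, a prediction set made of several bands is more natural than a single one. Say that a family of $K$ bands covers $y$ if $e(y,B)\le\eta$ for at least one member $B$, and define its area as the sum of the areas of its members.

\begin{theorem}\label{th:multi}
Fix $K\ge1$, and let procedures and the benchmark $\Q^*$ range over families of $K$ bands. Then Theorem~\ref{th:upper} holds with a constant that depends only on $K$.
\end{theorem}

Both proofs are given in Appendix A.5. We do not prove a matching lower bound for $K\ge2$.

\section{Conclusion}\label{sec:concl}

No valid method approaches the smallest simultaneous band uniformly over all laws of bounded curves. The obstacle disappears when the curve may leave the band on a fraction of the domain much larger than $1/n$. In the range of Theorems~\ref{th:upper} and~\ref{th:lower}, the cost of not knowing the law is then of order $(n\alpha\eta)^{-1/3}$, however rough the curves are and whatever the dimension of their domain.

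Two questions remain. First, our predictor enumerates a number of plans that does not depend on the domain but is superpolynomial in $n$, and its constants are large. We do not know whether a practical algorithm attains the rate. Second, our guarantees concern unconditional coverage and expected area, and the predictor may randomize between quite different bands. Requiring both guarantees with high probability, conditionally on the band produced, may change the rate.

\section*{Supplementary material}

\subsection*{A.1 Proofs of Section~\ref{sec:track}}

\textbf{Proof of Lemma~\ref{lem:entropy}.}
Number the points of $\mathcal{G}$ by $0,\dots,L-1$. For $i=1,\dots,J+1$ let $\mathcal{D}_i$ be their partition into $2^i$ consecutive blocks of equal length. With $f(x)=x\log x$ and $f(0)=0$, define
\[
\psi(p):=\sum_{i=1}^{J+1}2^{-i/2}\sum_{I\in\mathcal{D}_i}f(p(I)).
\]
This function is continuous. It is strongly convex because $f''\ge1$ on $(0,1]$ and $\mathcal{D}_{J+1}$ consists of singletons. Moreover $0\ge\psi\ge-\log2\sum_{i\ge1}i2^{-i/2}>-6$.

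For $x,x'\in[0,1]$ let $\Delta(x,x')=f(x)+f(x')-2f((x+x')/2)\ge0$. If $x>x'$, then $f''\ge1/x$ on $(x',x)$, so $\Delta(x,x')\ge(x-x')^2/(4x)$. By the arithmetic--geometric mean inequality,
\begin{equation}\label{eq:young}
x-x'\le\theta x+\Delta(x,x')/\theta\qquad\text{for all }\theta>0.
\end{equation}
This inequality is trivial if $x\le x'$.

For $u\in\{0,\dots,L-1\}$, the binary expansion of $u$ writes $\{0,\dots,u-1\}$ as a disjoint union of blocks, at most one from each $\mathcal{D}_i$. Call this collection $\mathcal{B}(u)$, and write $i(I)$ for the index of the partition containing $I$. A block $I$ belongs to $\mathcal{B}(u)$ only if $u$ lies in the next block of the same partition. This happens for at most $L2^{-i(I)}$ values of $u$. Put
\[
\Phi_p(u)=p(\{0,\dots,u-1\}),\qquad \gamma(u)=s\sum_{I\in\mathcal{B}(u)}2^{i(I)/2}p(I),
\]
and define $p^s$ by
\[
\Phi_{p^s}(u):=\max_{0\le u'\le u}\{\Phi_p(u')-\gamma(u')\},\qquad u=0,\dots,L-1.
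\]
The right side is nondecreasing, vanishes at $0$, and lies between $\Phi_p-\gamma$ and $\Phi_p$. It therefore defines a law $p^s$ that dominates $p$ and is continuous in $p$. The difference of the means is
\[
\frac1{L-1}\sum_{u=1}^{L-1}\{\Phi_p(u)-\Phi_{p^s}(u)\}\le\frac1{L-1}\sum_u\gamma(u)\le\frac{sL}{L-1}\sum_{i\ge1}2^{-i/2}\le5s.
\]

Apply \eqref{eq:young} to $x=p(I)$, $x'=q(I)$ and $\theta=s2^{i(I)/2}$, and sum over $I\in\mathcal{B}(u')$. Since $\Delta\ge0$,
\[
\Phi_p(u')-\gamma(u')\le\Phi_q(u')+\frac1s\Big\{\psi(p)+\psi(q)-2\psi\Big(\frac{p+q}2\Big)\Big\}.
\]
Take the maximum over $u'\le u$ and use that $\Phi_q$ is nondecreasing. For $x\le1$, the points of $\mathcal{G}$ in $[0,x)$ are those numbered $0,\dots,u-1$ for some $u\le L-1$. This proves \eqref{eq:entropy}.\qed

\medskip\noindent
\textbf{Proof that the state \eqref{eq:state} is well defined.}
Soft bands form a closed, bounded, convex subset of $L^2(\mu;\mathbb{R}^{2L})$. On this set $\Psi$ is continuous and strongly convex, and the constraints are continuous and affine. Hence a unique minimizer exists whenever the constraints are feasible. They are feasible for the empty list, since the band equal to $\{0\}$ has area zero.

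For measurability, minimize $\Psi+r\sum_y(e(y,\cdot)-\eta)_+$ over $\{\Q\le A\}$, where the sum is over stored curves. The minimum and the minimizer depend continuously on the functionals $e(y,\cdot)$, which are Borel functions of $y$. By weak compactness, the constraints are feasible if and only if the minima stay bounded as $r\to\infty$, and the minimizers then converge weakly to \eqref{eq:state}. So feasibility and the state are Borel functions of the stored curves. We use jointly measurable versions of all random elements of $L^1$ and $L^2$.\qed

\medskip\noindent
\textbf{Proof of Lemma~\ref{lem:track}.}
(i) Suppose that storing $y$ changes the state from $F$ to $G$. Then $e(y,F^s)>(1+s)\eta$ and $e(y,G)\le\eta$. The midpoint $(F+G)/2$ satisfies the old constraints, so $\Psi((F+G)/2)\ge\Psi(F)$. Integrating \eqref{eq:entropy} for both endpoints gives
\[
s\eta<e(y,F^s)-e(y,G)\le\frac{\Psi(F)+\Psi(G)-2\Psi((F+G)/2)}{s}\le\frac{\Psi(G)-\Psi(F)}{s}.
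\]
Each stored curve thus raises $\Psi$ by more than $s^2\eta$. As $\Psi$ takes values in $[-12,0]$, at most $12/(s^2\eta)=k_j$ curves are stored.

(ii) Partition $\T$ into finitely many cells of measure at most $\kappa=1/(60n)$, and treat the cells independently. With probability $2s$, use $[0,1]$ throughout the cell. Otherwise draw one uniform variable $\xi$ for the cell, and at each of its points $t$ take as endpoints the $\xi$-quantiles of the lower and upper endpoint laws of $F^s$. They are in the right order by stochastic domination. The expected area is at most $A+10s+2s=A+2^{-j}$.

Let $y$ be accepted. The measure of the set on which $y$ is missed is a sum of independent variables with values in $[0,\kappa]$, and its mean is at most $(1-2s)(1+s)\eta\le(1-s)\eta$. By Chernoff's inequality, it exceeds $\eta$ with probability at most
\[
\exp\big\{(\eta/\kappa)\big(s+\log(1-s)\big)\big\}\le\exp\{-s^2\eta/(2\kappa)\}.
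\]
Finally, $s\ge\delta/12$, $1/\kappa\ge120m$ and \eqref{eq:J} give
\[
\frac{s^2\eta}{2\kappa}\ge\frac5{12}\,m\eta\delta^2\ge\frac{5}{12\,\alpha\delta}\ge\log\frac1{\alpha\delta},
\]
because $\log x\le 5x/12$ for all $x>0$.\qed

\subsection*{A.2 Proofs of Section~\ref{sec:plans}}

For a price $\Lambda$ write $M=m/\Lambda$. By \eqref{eq:J}, $M\ge m\alpha\ge8^J/\eta$. Hence
\begin{equation}\label{eq:kz}
M\ge8^J,\qquad k_i\le1728\,M\,4^i8^{-J},\qquad z_i=2M2^{-i}.
\end{equation}

\noindent
\textbf{Proof of Lemma~\ref{lem:gen}.}

\textit{Step I: counting plans.} Consider the subsets with at most $k$ elements of a set with at most $z$ elements. Their number has logarithm at most $z\log2$ if $z\le k$, and at most $k\{1+\log(z/k)\}$ if $z>k$. In both cases the logarithm is at most $4k^{3/4}z^{1/4}$. By \eqref{eq:kz}, the logarithm of the number of choices of $w_i$ is therefore at most $CM2^{(5i-9J)/4}$.

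These bounds grow geometrically in $i$. Also $\log(J8^J)\le C2^{3J/4}\le CM2^{-9J/4}$. So there is a constant $C_3$ such that, for each price and each $j\le J$,
\begin{equation}\label{eq:H}
H_j:=C_3M2^{(5j-9J)/4}\ \ge\ \log\#\{(w_1,\dots,w_j)\}+\log(J4^J/\delta).
\end{equation}

\textit{Step II: one tracker.} Fix a plan of depth $j$. Let $X_h$ indicate that $Y_h$ reaches tracker $j$ and is rejected by it, and let $p_h^{(j)}=\E[X_h\mid Y_1,\dots,Y_{h-1}]$. For $\theta>0$, the conditional mean of $\exp(-\theta X_h)$ is at most $\exp\{-(1-\exp(-\theta))p_h^{(j)}\}$. Therefore
\[
\E\exp\Big\{(1-\exp(-\theta))\sum_{h=1}^mp_h^{(j)}-\theta N_j\Big\}\le1.
\]
Since $1/(1-\exp(-\theta))\le1+1/\theta$, Markov's inequality gives
\[
\sum_hp_h^{(j)}\le(1+1/\theta)(\theta N_j+H_j)
\]
with probability at least $1-\exp(-H_j)$. Take $\theta=(H_j/z_j)^{1/2}$. If $N_j\le z_j$, the last inequality implies
\begin{equation}\label{eq:link}
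\sum_hp_h^{(j)}\le N_j+2\sqrt{z_jH_j}+H_j .
\end{equation}
There are $J4^J$ triples of price, budget and depth. By \eqref{eq:H} and the union bound, with probability at least $1-\delta$ inequality \eqref{eq:link} holds for all admissible plans other than the strip.

\textit{Step III: summing over levels.} Work on this event, and fix an admissible plan of depth $j$. Its truncation to any depth $i\le j$ is an admissible plan whose trackers behave in the same way. Thus \eqref{eq:link} holds at every level $i\le j$.

With the states frozen just before time $h$, a new curve is accepted by all $j$ trackers with probability $1-\sum_{i\le j}p_h^{(i)}$. By Lemma~\ref{lem:track}(ii), the band of the plan fails to cover a new curve with conditional probability at most
\[
\frac1m\sum_{i\le j}N_i+\frac1m\sum_{i\le J}\big(2\sqrt{z_iH_i}+H_i\big)+\alpha\delta .
\]
We have $\sqrt{z_iH_i}=\sqrt{2C_3}\,M\delta\,2^{(i-J)/8}$ and $H_i=C_3M\delta\,2^{5(i-J)/4}$. The middle term is therefore at most $CM\delta/m=C\delta/\Lambda$. The last term is at most $\delta/\Lambda$. This determines $C_1$. The statement for the strip holds because $P\in\mathcal{P}$.\qed

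\medskip\noindent
\textbf{Proof of Lemma~\ref{lem:compare}.}
Intersect each $B(t)$ with $[0,1]$, replace empty intervals by $\{0\}$, and round the endpoints outward to $\mathcal{G}$. The resulting band $B'$ is a soft band. It covers every training curve that $B$ covers, and $\Q(B')\le\min\{1,\Q(B)+2\delta\}$. Choose a budget $A$ with $\Q(B')\le A\le\Q(B)+3\delta$.

Run the chain of $J$ trackers with budget $A$, telling a tracker to store a rejected curve exactly when $B$ covers it. No instruction is ignored, because $B'$ satisfies all the constraints. Each training curve is rejected at most once. Hence Lemma~\ref{lem:track}(i) and \eqref{eq:kz} give
\begin{equation}\label{eq:total}
\sum_{i\le J}N_i\le N_B+\sum_{i\le J}k_i\le N_B+2304\,M\delta .
\end{equation}
Let $j\in\{0,\dots,J\}$ be the largest index such that $N_i\le z_i$ for all $1\le i\le j$. If $j=J$, then $2^{-j}=\delta$. If $j<J$, then $N_{j+1}>z_{j+1}=2^{-j}M$. In both cases
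\begin{equation}\label{eq:stop}
2^{-j}+\frac1M\sum_{i\le j}N_i\le\delta+\frac1M\sum_{i\le J}N_i\le\frac{N_B}{M}+2305\,\delta .
\end{equation}

If $j\ge1$, let $w_i$ record which rejections of tracker $i$ led to storing, for $i\le j$. This defines an admissible plan with price $\Lambda$ that reproduces the first $j$ trackers. Its value of $a+\Lambda b$ is $A+C_1\delta$ plus the left side of \eqref{eq:stop}. If $j=0$, take the strip, for which $a+\Lambda b=1$ equals the left side of \eqref{eq:stop}. The lemma follows with $C_2=C_1+2308$.\qed

\subsection*{A.3 Proof of Theorem~\ref{th:upper}}

\textit{Step I: exactness.} For every $P$, the scores $R_i$, $i\in\I_2\cup\{n+1\}$, are i.i.d.\ given the training set. For exchangeable scores, with or without ties, the smoothed conformal $p$-value $V(R_{n+1})$ is uniform on $[0,1]$ \citep{vovk}. The four possible outputs are nested, and the empty band covers no curve. Thus $\widehat B$ covers $Y_{n+1}$ if and only if $V(R_{n+1})>\alpha$, an event of probability $1-\alpha$.

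From now on let $P\in\mathcal{P}$. No score equals $2$ and $l\ge1/\alpha$, so $V(2)<\alpha$ and $\Q(\widehat B)\le1$. Note that $n\le3m$. If $m\alpha\eta<8$, then $\varepsilon_n\ge1/3$ and there is nothing more to prove. Otherwise the maximality of $J$ gives $\delta\le2(m\alpha\eta)^{-1/3}\le3\varepsilon_n$. By construction,
\begin{equation}\label{eq:split}
\E\,\Q(\widehat B)\le\E v+\PP(V(1)>\alpha).
\end{equation}

\textit{Step II: the linear program.} Take a random band with miscoverage at most $\alpha$ and expected area at most $\Q^*(P)+\delta$. By averaging, for each price $\Lambda$ it has a realization $B_\Lambda$ whose miscoverage $\beta_\Lambda$ satisfies
\[
\Q(B_\Lambda)+\Lambda(\beta_\Lambda-\alpha)\le\Q^*(P)+\delta .
\]
Since $\Q^*(P)\le1$ and $\Lambda\alpha\le1$, we get $\Lambda\beta_\Lambda\le3$.

Linear programming duality in \eqref{eq:lp} gives
\[
v=\max_{\lambda\ge0}\ \min_{\pi\text{ admissible}}\{a(\pi)+\lambda(b(\pi)-\alpha)\}.
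\]
For $\lambda>1/\alpha$, the strip makes the minimum negative. For $\lambda\le1/\alpha$, rounding $\lambda$ up to the nearest price lowers the minimum by at most $\delta$, since $b\ge0$. Lemma~\ref{lem:compare} now yields
\[
v\le\Q^*(P)+(C_2+2)\delta+\max_\Lambda\Lambda\,\big|N_{B_\Lambda}/m-\beta_\Lambda\big| .
\]
Each term in the maximum has second moment at most $\Lambda^2\beta_\Lambda/m\le3/(m\alpha)\le3\delta^3$. There are $1/\delta$ prices, so the maximum has mean at most $\sqrt3\,\delta$. Hence $\E v\le\Q^*(P)+(C_2+4)\delta$.

\textit{Step III: the cost of calibration.} Let $Z$ be the number of calibration scores equal to $1$, so that $V(1)=\tau(Z+1)/(l+1)$. Condition on a training set in the event of Lemma~\ref{lem:gen}. By the constraint in \eqref{eq:lp}, $Z$ is binomial with $l$ trials and success probability at most $\alpha$. The conditional probability that $V(1)>\alpha$ is then
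\[
\E\Big(1-\frac{\alpha(l+1)}{Z+1}\Big)_+\le\frac{\E(Z+1-\alpha(l+1))_+}{\alpha(l+1)}\le\frac{\sqrt{l\alpha}+1}{l\alpha}\le2\delta,
\]
because $l\alpha\ge\delta^{-3}$. Thus $\PP(V(1)>\alpha)\le3\delta$, and \eqref{eq:split} completes the proof.\qed

\subsection*{A.4 Proof of Theorem~\ref{th:lower}}

We use random hidden bits, most of which the sample does not reveal, as in \citet{ehrenfeucht}. Notation introduced in this subsection is local to it. Put $\rho=1/8$ and $\Lambda=1/(4\alpha)\ge1$. Every law $P_\sigma$ below gives mass $\alpha$ to the constant curve $1$. The rest of its mass is on \emph{bumps}, that is, curves $\rho\one_S$ with $S\subseteq\T$.

\textit{Step I: reduction.} Draw the bits $\sigma$ independently and uniformly, and then draw the curves from $P_\sigma$. For a band $B$, let $\beta(B)$ be the conditional probability that it does not cover $Y_{n+1}$, given the sample and the indices under which its curves were drawn. Define
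\[
W(B):=\Q(B)+\Lambda(\beta(B)-\alpha).
\]
Validity for every $P_\sigma$ gives $\E\beta(\widehat B)\le\alpha$, and so
\begin{equation}\label{eq:W}
\E\,\Q(\widehat B)\ge\E\,W(\widehat B).
\end{equation}

For a fixed band let $g_0(t)=\one\{0\notin B(t)\}$, $g_1(t)=\one\{\rho\notin B(t)\}$ and $g=\min\{1,g_0+g_1\}$. We use only the nonnegativity of $g_0,g_1$ and three facts.
\begin{enumerate}
\item[(F1)] $|B(t)|\ge\rho(1-g(t))$ for every $t$.
\item[(F2)] If $B$ covers $\rho\one_S$, then $\int_Sg_1\,d\mu+\int_{\T\setminus S}g_0\,d\mu\le\eta$.
\item[(F3)] If $B$ covers the constant $1$ and some bump, then $\Q(B)\ge1/2$.
\end{enumerate}
The third holds because $(1-\rho)(1-2\eta)\ge1/2$.

Suppose that $B$ covers the constant $1$. If it also covers a bump, then $W(B)\ge1/2-\Lambda\alpha=1/4$. If it covers no bump, then $W(B)\ge\Lambda(1-2\alpha)\ge1/2$. The lower bounds on $W$ claimed below are all smaller than $1/4$. In proving them we may therefore assume that $B$ does not cover the constant $1$. Then $\beta(B)-\alpha$ is the conditional probability of an uncovered bump.

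\textit{Step II: the case $\eta=0$.} Partition $\T$ into $D=4n$ blocks of equal measure and halve each of them. One hidden bit per block marks a half, and $P_\sigma$ gives mass $(1-\alpha)/D$ to the bump on each marked half. The band equal to $[0,\rho]$ on marked halves and to $\{0\}$ elsewhere shows that $\Q^\circ(P_\sigma)\le\rho/2$.

We claim that $W(B)\ge3\rho/4$ for every $B$. If $B$ covers at most one of the $2D$ possible bumps, then $W(B)\ge(1-\alpha)(1-1/D)\ge1/2$. If it covers two, their supports are disjoint, so (F2) gives $g_0=0$ almost everywhere. By (F1) and (F2), each half whose bump is covered then contributes at least $\rho/(2D)$ to $W(B)$. In a block absent from the sample, each half whose bump is not covered contributes at least $\Lambda(1-\alpha)/(2D)\ge\rho/(2D)$. At least $3D/4$ blocks are absent, which proves the claim. By \eqref{eq:W}, the excess area is at least $\rho/4$ for some $\sigma$.

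\textit{Step III: the laws for $\eta>0$.} Let $k$ be the smallest odd integer with $k\ge4(n\alpha\eta)^{2/3}$, and put
\[
r=\lceil4\sqrt k\,\rceil,\qquad D=\lfloor1/(4\eta)\rfloor .
\]
Then $D\ge2$ and $1/(6\eta)\le D\le1/(4\eta)$. Choose disjoint blocks $T_1,\dots,T_D\subseteq\T$ of measure $4\eta$. Split each block into cells of equal measure, indexed by
\[
(x_0,x_1,\dots,x_k,z)\in\{0,1\}^{k+1}\times\{1,\dots,r\}.
\]
Each block has two \emph{anchors}, the bumps on its subsets $\{x_0=0\}$ and $\{x_0=1\}$. For $1\le i\le k$, $u\in\{0,1\}$ and $1\le j\le r$, define
\[
S_\nu(i,u,j):=\{t\in T_\nu:\ x_i=u\text{ or }z=j\}.
\]
The hidden bits are $\sigma_{\nu i}$, for $\nu\le D$ and $1\le i\le k$. With probability $\alpha/r$, the law $P_\sigma$ chooses $(\nu,i,j)$ uniformly and returns the \emph{probe} $\rho\one_{S_\nu(i,\sigma_{\nu i},j)}$. The remaining mass, $1-\alpha-\alpha/r\ge1/2$, is divided equally among the $2D$ anchors.

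Let $O_\nu\subseteq T_\nu$ be the set on which $x_i=\sigma_{\nu i}$ for fewer than half of the indices $1\le i\le k$. It has measure $2\eta$. Consider the band equal to $[0,\rho]$ on $\bigcup_\nu(T_\nu\setminus O_\nu)$ and to $\{0\}$ elsewhere. It misses each anchor on a set of measure $\eta$.

To check the probes, let $X$ be a sum of $k$ independent random signs. H\"older's inequality gives $\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}\ge\sqrt{k/3}$. By symmetry in $i$, the proportion of $O_\nu$ on which $x_i=\sigma_{\nu i}$ is
\[
\frac12-\frac{\E|X|}{2k}\le\frac12-\frac1{2\sqrt{3k}}\le\frac12-\frac1r .
\]
The proportion on which $z=j$ is $1/r$. So each probe is missed on at most half of $O_\nu$, and is covered. Therefore
\begin{equation}\label{eq:oracle}
\Q^\circ(P_\sigma)\le2\eta\rho D\qquad\text{for every }\sigma .
\end{equation}

\textit{Step IV: the cost of a block.} Fix a band $B$ that does not cover the constant $1$. Let $\lambda_\nu$ be the average of $g$ over $T_\nu$. Let $\beta_\nu$ be the conditional probability that $Y_{n+1}$ is an uncovered bump of block $\nu$, and let $Z_\nu$ be the number of probes of block $\nu$ in the sample. By (F1),
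\[
W(B)\ge\sum_\nu W_\nu,\qquad W_\nu:=4\eta\rho(1-\lambda_\nu)+\Lambda\beta_\nu .
\]
Call block $\nu$ \emph{ordinary} if $\int_{T_\nu}g_0\,d\mu\le\int_{\T\setminus T_\nu}g_0\,d\mu$. At most one block is not ordinary. We claim that $W_\nu\ge2\eta\rho$ for every block, and that
\begin{equation}\label{eq:block}
W_\nu\ge2\eta\rho+\frac{\eta}{16r}\Big(1-\frac{Z_\nu}{k}\Big)\qquad\text{for every ordinary block.}
\end{equation}

If an anchor of the block is not covered, then $W_\nu\ge\Lambda/(4D)\ge\eta$, and both claims hold. If both anchors are covered, adding the two inequalities (F2) gives $\int_{T_\nu}(g_0+g_1)\,d\mu\le2\eta$. Hence $\lambda_\nu\le1/2$, which proves the first claim. If moreover $\lambda_\nu\le1/2-1/(8r)$, the area term alone gives \eqref{eq:block}.

It remains to treat an ordinary block with $1/2-1/(8r)<\lambda_\nu\le1/2$. For every covered bump with support $S\subseteq T_\nu$, (F2) gives
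\[
\int_Sg\,d\mu\le\int_Sg_1\,d\mu+\int_{T_\nu}g_0\,d\mu\le\int_Sg_1\,d\mu+\int_{\T\setminus T_\nu}g_0\,d\mu\le\eta .
\]
Let $\lambda_{\nu j}$ be the average of $g$ over $T_\nu\cap\{z=j\}$. These numbers lie in $[0,1]$ and have mean $\lambda_\nu\ge3/8$, so at least a quarter of them are at least $1/8$. For such a $j$ and every $i$,
\[
\int_{S_\nu(i,0,j)}g\,d\mu+\int_{S_\nu(i,1,j)}g\,d\mu=4\eta\Big(\lambda_\nu+\frac{\lambda_{\nu j}}r\Big)>2\eta .
\]
At least one of these two bumps is therefore not covered. For at least $k-Z_\nu$ indices $i$, no probe with indices $(\nu,i)$ was drawn, and $\sigma_{\nu i}$ is still uniform given the sample. Consequently
\[
\Lambda\beta_\nu\ge\Lambda\cdot\frac{\alpha}{rD}\cdot\frac18\Big(1-\frac{Z_\nu}k\Big)_+\ge\frac{\eta}{8r}\Big(1-\frac{Z_\nu}k\Big)_+,
\]
which proves \eqref{eq:block}.

\textit{Step V: conclusion.} Summing over the blocks, and recalling Step I, every band satisfies
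\[
W(B)\ge2\eta\rho D+\frac{\eta}{16r}\Big(D-1-\frac1k\sum_\nu Z_\nu\Big).
\]
The choice of $k$ and $r$ gives
\[
\frac1k\,\E\sum_\nu Z_\nu=\frac{n\alpha}{rk}\le\frac{n\alpha}{4k^{3/2}}\le\frac1{32\eta}\le\frac D4 .
\]
Since $D-1\ge D/2$, inequalities \eqref{eq:W} and \eqref{eq:oracle} show that for some $\sigma$ the excess area is at least $\eta D/(64r)\ge1/(384r)$. Finally $k\le6/\varepsilon_n^2$, so $r\le11/\varepsilon_n$.\qed

\subsection*{A.5 Proofs of Section~\ref{sec:var}}

\textbf{Proof of Theorem~\ref{th:l1}.}
For a soft band and $0\le y\le1$, define the affine functional
\[
e_1(y,F):=\int\big\{\E(y(t)-U_t^+)_++\E(1-y(t)-U_t^-)_+\big\}\,d\mu(t),
\]
and use it in place of $e$ in the trackers. If $U\sim p$, then $\E(x-U)_+=\int_0^xp([0,x'))\,dx'$. Integrating \eqref{eq:entropy} over an interval of length at most one shows that the proof of Lemma~\ref{lem:track}(i) applies unchanged.

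For Lemma~\ref{lem:track}(ii), let $U_t^\pm$ have the laws given by $F^s$, and put $u^\pm(t)=(1-2s)\E U_t^\pm+2s$. The nonrandom band $B(t)=[1-u^-(t),u^+(t)]$ lies in the strip and has area at most $A+12s$. By Jensen's inequality, every accepted curve satisfies
\[
e_1(y,B)\le(1-2s)\,e_1(y,F^s)\le\eta .
\]
No partition of $\T$ is needed. Appendices A.2 and A.3 use only Lemma~\ref{lem:track}, the monotonicity of coverage in the band, and the fact that the rounded band $B'$ covers the $[0,1]$-valued curves that $B$ covers. For $e_1$, this last fact holds if $B'$ is formed by projecting each nonempty $B(t)$ onto $[0,1]$, replacing empty intervals by $\{0\}$, and rounding outward. This proves the upper bound.

For the lower bound, write the tolerance as $\rho\eta'$, with $\rho=1/8$ and $\eta'\le1/8$. Use the laws of Appendix A.4 with parameter $\eta'$, and redefine
\[
g_0(t)=\min\{1,\operatorname{dist}(0,B(t))/\rho\},\qquad g_1(t)=\min\{1,\operatorname{dist}(\rho,B(t))/\rho\}.
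\]
Fact (F1) follows from the triangle inequality, and (F2) holds with $\eta'$. Fact (F3) holds because the area is then at least $1-\rho-2\rho\eta'\ge1/2$. The benchmark bands miss each bump by a distance $\rho$ on a set of measure at most $\eta'$, so they still cover the bumps. Appendix A.4 therefore gives an excess area of at least $c\min\{1,(n\alpha\eta')^{-1/3}\}\ge c\,\varepsilon_n/2$.\qed

\medskip\noindent
\textbf{Proof of Theorem~\ref{th:multi}.}
Replace each tracker by a group of $K$ trackers of the same level, with budgets $A_1,\dots,A_K\in\{\delta,2\delta,\dots,1\}$. The group accepts a curve if some member does. A curve rejected by the group may be stored by one member. By Lemma~\ref{lem:track}, a group of level $j$ stores at most $Kk_j$ curves. Each of its states yields a family that covers each accepted curve with probability at least $1-\alpha\delta$ and has expected area at most
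\[
a(\pi):=A_1+\dots+A_K+K2^{-j}.
\]

In the definition of a plan, multiply $k_i$ and $z_i$ by $K$, and label each element of $w_i$ with the member that stores the curve. In the notation of Step I of the proof of Lemma~\ref{lem:gen}, the labels add at most $\min\{k,z\}\log K\le k^{3/4}z^{1/4}\log K$ to the logarithm of the count. The number of choices of price, budgets and depth becomes $J2^{(K+1)J}$. Thus Lemma~\ref{lem:gen} holds with a constant depending only on $K$.

In Lemma~\ref{lem:compare}, round each of the $K$ comparison bands separately and assign one member of each group to it. The budgets exceed the total area by at most $3K\delta$. When the family covers a rejected curve, store it in a member whose comparison band covers it. The additive term in \eqref{eq:total} is multiplied by $K$. Since now $z_{j+1}=K2^{-j}M$, inequality \eqref{eq:stop} holds with $K2^{-j}$ and $K\delta$ in place of $2^{-j}$ and $\delta$. So Lemma~\ref{lem:compare} also holds with a constant depending only on $K$.

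A single band is a family whose other members are empty. With this convention, Section~\ref{sec:cal} and Appendix A.3 apply unchanged.\qed

\end{document}
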